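# A Square-Root Law for Fixed Representations without Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex loss on a function space has no bad local minima, but it can acquire them once the function is expressed through a fixed set of parameters. This is a central argument for functional gradient descent (FGD) with adaptive representations. We determine how many parameters a fixed representation needs in order to avoid the problem. For fitting all targets in the unit ball of an $m$-dimensional space to any accuracy $\delta\in(0,1/2)$, the answer is $\sqrt{2m}+O(1)$.

Below an explicit threshold, every continuous model that is $C^2$ on a dense open set either misses a target or has a bad local minimum that traps gradient descent. With one parameter above the threshold, there is a smooth model whose second-order stationary points have small functional gradient for every $C^2$ loss with bounded Hessian. With two, there is an analytic model on which small-step gradient descent fits every target from almost every initialization.

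For compact function classes, the best guarantee that $N$ parameters can give at all local minima and for all targets interlaces with the Kolmogorov width of order $N(N+3)/2$. Nonlinearity therefore doubles the linear approximation exponent, and no more. On a range of Besov classes, adaptive FGD beats every such fixed model by a power of $N$. Our general constructions are not explicit and need high-precision parameters.

## 1 Introduction

Many tasks in learning and scientific computing take the form
$$\min_{y\in\mathcal H}L(y),$$
where $\mathcal H$ is a Hilbert space of functions and $L$ is a well-behaved loss. The usual approach fixes a representation $\Phi:\mathbb R^N\to\mathcal H$ and runs gradient descent on $L\circ\Phi$.

Csillag et al. [1] describe the drawbacks of doing so. A linear $\Phi$ preserves convexity but stalls at its approximation error. A neural network approximates better but makes the loss nonconvex. They instead descend along the functional gradient $\nabla L$ and refine its representation as they go. They prove convergence to stationarity in function space, and to the global minimum under a Polyak–Łojasiewicz condition.

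This leaves open whether adaptivity is needed. Some fixed architecture might be much smaller than a linear model and still keep the function-space guarantee. First-order arguments cannot show this: if $N<m=\dim\mathcal H$, every parameter at which $\Phi$ is differentiable is stationary for some badly fitted target.

We show that second-order information changes the count. **If all local minima must be good, $N$ nonlinear parameters are worth $N^2/2+O(N)$ linear ones.** For example, some model with 1415 parameters fits every bounded labeling of a million data points, to any accuracy chosen in advance, by small-step gradient descent from almost every initialization. No model with 1412 parameters does so, among those that are continuous and $C^2$ on a dense open set.

Our **main contributions** are:

- We locate the least size of a representation without bad local minima to within one parameter. For almost-everywhere convergence of gradient descent we locate it to within two (Theorem 3.9). The construction uses harmonic one-forms for a generic conductivity.
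- For every compact function class, we identify the best guarantee at all local minima with a Kolmogorov width, up to one parameter (Theorem 4.1).
- We derive sharp rates on Besov classes. In a range of smoothness, these separate adaptive FGD from every fixed model without bad local minima (Theorem 4.2).

The results count real parameters. We prove no iteration bound, and the general construction does not save bits (Section 3.3). The lower bound shows that gradient descent fails with positive probability, which may be small.

**Related work.** To our knowledge, earlier guarantees of a good landscape for all labelings of $m$ points use at least $m$ parameters; see, e.g., [2, 3]. The quantity $\sqrt{2m}$ appears in Burer–Monteiro factorization [4], but there it counts the columns of a parameter matrix. ReLU networks can memorize separated data with $\tilde O(\sqrt m)$ parameters [5], with no guarantee for training. Adding one special neuron removes bad local minima [6], but descent may then escape to infinity. The passage from second-order stationarity in parameters to stationarity in the original variable is studied systematically in [7].

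The closest positive result is due to Yarotsky [8]. He constructs two-parameter models that learn a random target with high probability by gradient flow from a fixed starting point. He also shows that some targets cannot be learned exactly when $N<m$. We ask for a prescribed accuracy on every target from almost every starting point, and this produces a threshold.

The mechanism of our lower bound is known. A vector orthogonal to all first and second derivatives underlies Kuiper's bound $N(N+3)/2$ for tight immersions [9], and related arguments produce spurious minima of neural networks [10, 11]. The new parts are the matching construction and the resulting theory of widths.

## 2 Background: representations and widths

Let $\mathcal H$ be a separable real Hilbert space with a fixed orthonormal basis $(e_i)$. The case $\mathcal H=\mathbb R^m$ describes predictions at $m$ data points.

**Assumption 2.1 (Model).** An *$N$-parameter model* is a continuous map $\Phi:\mathbb R^N\to\mathcal H$ such that each coefficient $\langle\Phi,e_i\rangle$ is $C^2$ on a dense open set.

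This includes networks of any architecture with smooth or piecewise polynomial continuous activations, evaluated on finitely many points.

A *second-order stationary point* of a $C^2$ function is a point with zero gradient and positive semidefinite Hessian. Every local minimizer is one. For a target $f$ we write $L_f(y)=\frac12\|y-f\|^2$, and we call $\|\Phi(\theta)-f\|$ the *error* of $\theta$.

The affine Kolmogorov width of a compact set $\mathcal F\subset\mathcal H$ is
$$d_m(\mathcal F)=\inf_{A}\ \sup_{v\in\mathcal F}\operatorname{dist}(v,A),$$
where $A$ ranges over affine subspaces of dimension at most $m$. It is the error floor of the best fixed linear representation. Throughout,
$$Q(N)=\frac{N(N+3)}2$$
is the number of partial derivatives of orders one and two in $N$ variables.

## 3 Method

### 3.1 A lower bound for all architectures

At a typical parameter, a model responds to at most $Q(N)$ directions of the residual.

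**Lemma 3.1 (Traps).** *Let $\Phi$ be an $N$-parameter model, and let $E$ be spanned by finitely many $e_i$. For every $\theta$ in a dense open set there is a subspace $O\subset E$, with $\dim O\le Q(N)$, such that $\theta$ is a local minimizer of $L_{\Phi(\theta)+g}\circ\Phi$ for every $g\in E\cap O^\perp$.*

**Proposition 3.2 (Too few parameters).** *Let $\Phi:\mathbb R^N\to\mathbb R^m$ be a model with $m>Q(N)$. Then one of the following holds.*

1. *The target $0$ has error at least $1/2$ at every parameter.*
2. *Some target in the unit ball has a local minimizer of error $1/2$. From a neighborhood of it, gradient descent with any sufficiently small constant step keeps error at least $1/2$ forever.*

### 3.2 Curved representations

To match this bound, we need a model that bends sharply toward every direction in which it cannot move. Write $\Phi_r=\langle r,\Phi\rangle$.

**Definition 3.3.** Let $r\in\mathbb R^m$ be a unit vector. A smooth map $\Phi$ into $\mathbb R^m$ is *$\delta$-curved at $(\theta,r)$* if either $d\Phi_r(\theta)\ne0$, or some tangent vector $\xi$ at $\theta$ satisfies
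$$\delta\,\nabla^2\Phi_r(\xi,\xi)+|D\Phi\,\xi|^2<0.$$

The Hessian is used only at critical points of $\Phi_r$, so the definition does not depend on coordinates. The property persists when $\delta$ increases.

**Lemma 3.4 (Small functional gradient).** *Let $L$ be $C^2$ with $\nabla^2L\preceq KI$, where $K>0$. Let $\theta$ be second-order stationary for $L\circ\Phi$, and suppose $g=\nabla L(\Phi(\theta))\neq0$. If $\Phi$ is $\delta$-curved at $(\theta,g/|g|)$, then $|g|\le K\delta$.*

Harmonic functions are natural building blocks, because a nonzero trace-free Hessian has a negative eigenvalue. We work with closed one-forms on a compact manifold, which makes this negativity uniform.

**Lemma 3.5 (Forms with only saddles).** *Let $M$ be a closed, connected, oriented, real-analytic Riemannian manifold of dimension $n\ge2$. Let $\omega_1,\dots,\omega_k$ be smooth closed one-forms with linearly independent cohomology classes, where*
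$$k\le \frac{n(n+1)}2-1=Q(n-1).$$
*Then there are smooth forms $\alpha_i=\omega_i+du_i$ with the following property. For every $r\in\mathbb R^k\setminus\{0\}$ and every zero $x$ of $\alpha_r=\sum_i r_i\alpha_i$, the symmetric form $\nabla\alpha_r(x)$ has a negative eigenvalue.*

We integrate these forms on the universal cover and shrink the result. This gives a fine periodic pattern of saddles in $\mathbb R^m$.

**Proposition 3.6 (One model for all smooth losses).** *Let $N\ge2$, $m\le Q(N-1)$ and $\delta>0$. There is a smooth $\Phi:\mathbb R^N\to\mathbb R^m$ with closed image that is $\delta$-curved at every $(\theta,r)$. Hence, for every $C^2$ loss with $\nabla^2L\preceq KI$, every second-order stationary point of $L\circ\Phi$ satisfies*
$$|\nabla L(\Phi(\theta))|\le K\delta.\tag{1}$$
*If $L$ is coercive, then $L\circ\Phi$ attains its minimum.*

Inequality (1) is the analogue of the stationarity guarantee for FGD. If $L$ is also $\mu$-Polyak–Łojasiewicz, it gives
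$$L(\Phi(\theta))-\inf_{\mathbb R^m}L\le \frac{K^2\delta^2}{2\mu}.$$

### 3.3 Convergence of gradient descent

The periodic model can have unbounded sublevel sets. One more parameter gives a proper model, for losses that grow at infinity in the following sense.

**Assumption 3.7 (Confinement).** Given $R\ge1$ and $\gamma\in(0,1/2]$, the loss is $C^2$ and, for some $K>0$,
$$\|\nabla^2L\|\le K,\qquad \langle\nabla L(y),y\rangle\ge2\gamma K|y|^2\quad\text{for }|y|\ge R.$$

Convexity is not required. The losses $L_f$ with $|f|\le1$ satisfy the assumption with $K=1$, $R=2$ and $\gamma=1/4$.

**Proposition 3.8 (A proper analytic model).** *Let $N<m\le N(N-1)/2$, and fix $\delta>0$, $R$ and $\gamma$. There is a proper real-analytic $\Phi:\mathbb R^N\to\mathbb R^m$ such that (1) holds at every second-order stationary point of $L\circ\Phi$, for every $L$ satisfying Assumption 3.7.*

Combining the three propositions gives the threshold.

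**Theorem 3.9.** *Let $m\ge6$ and $0<\delta<1/2$, and put*
$$N_0=\min\{N:Q(N)\ge m\}=\sqrt{2m}+O(1).$$

1. ***Necessity.*** *If $N<N_0$, every $N$-parameter model into $\mathbb R^m$ fails on some target in the unit ball. Either all parameters have error at least $1/2$, or a local minimizer of error $1/2$ traps small-step gradient descent from an open set.*
2. ***Landscape.*** *If $N\ge N_0+1$, there is a smooth model such that, for every $f\in\mathbb R^m$, the loss $L_f\circ\Phi$ attains its minimum and all its second-order stationary points have error at most $\delta$.*
3. ***Gradient descent.*** *If $N=N_0+2$, there is a proper analytic model with the following property. For every $|f|\le1$ and every bounded $U\subset\mathbb R^N$ there is $\eta_0>0$ such that, for each step size $\eta\in(0,\eta_0)$, gradient descent on $L_f\circ\Phi$ from almost every point of $U$ converges to a point of error at most $\delta$.*

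These models must be very sensitive to their parameters. Suppose $\Phi$ is $\ell$-Lipschitz on a ball of radius $B$ that contains a $\delta$-fit of every target in the unit ball. Comparing covering numbers gives $(1+2\ell B/\delta)^N\ge(2\delta)^{-m}$. Thus the number of parameters falls while the total number of bits does not. See [12] for this distinction in neural approximation.

## 4 Applications

### 4.1 Arbitrary function classes

Let $\mathcal H$ be infinite-dimensional and $\mathcal F\subset\mathcal H$ nonempty and compact. Call a model *$(C,\delta)$-reliable* for $\mathcal F$ if, for every $f\in\mathcal H$, the loss $L_f\circ\Phi$ attains its minimum and every local minimizer satisfies
$$\|\Phi(\theta)-f\|\le C\operatorname{dist}(f,\mathcal F)+\delta.$$
Targets outside $\mathcal F$ account for noise and misspecification, and our lower bounds use them. Let $b_N(\mathcal F)$ be the infimum of $\delta>0$ over $(1,\delta)$-reliable $N$-parameter models.

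**Theorem 4.1 (Interlacing).** *For every such $\mathcal F$ and every $N\ge1$,*
$$b_{N+1}(\mathcal F)\ \le\ d_{N(N+3)/2}(\mathcal F)\ \le\ b_N(\mathcal F).$$
*In particular, $d_m(\mathcal F)\asymp m^{-\sigma}$ implies $b_N(\mathcal F)\asymp N^{-2\sigma}$.*

### 4.2 Functions with inhomogeneous smoothness

Split the basis into levels $j=0,1,\dots$ of $4^j$ vectors each, and let $v_j$ be the coefficients of $v$ on level $j$. For $\sigma>0$ and $0<p<2$, put
$$\mathcal F=\{v:\ \|v_j\|_{\ell^p}\le4^{-j\sigma}\text{ for all }j\},\qquad \rho=\frac1p-\frac12.$$
In a sufficiently regular wavelet basis in $d$ variables, this is, up to constants, the unit ball of the Besov space $B^s_{p,\infty}$ with $s/d=\sigma+\rho$.

We compare fixed models with the following adaptive FGD on $L_f$. Start at $0$ and use unit steps. Represent the gradient by its projection onto the active basis vectors, and refine by activating its largest inactive coefficient.

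**Theorem 4.2.** *For this class, with implied constants depending only on $\sigma$ and $p$:*

1. ***Linear representations.*** *$d_N(\mathcal F)\asymp N^{-\sigma}$.*
2. ***Reliable fixed representations.*** *$b_N(\mathcal F)\asymp N^{-2\sigma}$ for $N\ge2$. Moreover, for any $C\ge1$, every $(C,\delta)$-reliable $N$-parameter model has $\delta\ge(128C^2N^2)^{-\sigma}/(6C)$.*
3. ***Adaptive representations.*** *An iterate of adaptive FGD with $N$ active vectors has error at most $\operatorname{dist}(f,\mathcal F)+O(N^{-\sigma-\rho})$.*
4. ***An explicit optimal model.*** *If $\sigma<\rho/2$, the rate in (2) is attained by a quadratic map: one low-rank matrix factorization on each level.*

Items (1) and (3) restate classical approximation rates [13]. Item (2) shows that when $\sigma<\rho$, no reliable fixed architecture matches adaptive FGD at equal size. For $B^2_{1,\infty}$ in three variables, the three rates are
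$$N^{-1/6},\qquad N^{-1/3},\qquad N^{-2/3}.$$
Item (4) applies to this example, so here the doubled exponent does not rely on a space-filling construction. The comparison counts stored coefficients and does not include the cost of locating them.

## A Proofs

### A.1 The lower bound

**Proof of Lemma 3.1.** Let $\Pi$ be the orthogonal projection onto $E$, and put $\Psi=\Pi\Phi$. On a dense open set, $\Psi$ is $C^2$ and has locally constant rank. Fix $\theta$ in this set. Let $O$ be the span of the first and second partial derivatives of $\Psi$ at $\theta$.

Let $V$ be a complement of $\ker D\Psi(\theta)$. By the constant rank theorem, there is a submersion $v$ from a neighborhood of $\theta$ into $V$ with
$$v(\theta)=0,\qquad \Psi(\theta')=\Psi(\theta+v(\theta')).$$
Put $z=\Phi(\theta')-\Phi(\theta)$. Since $D\Psi(\theta)$ is injective on $V$, we have $|\Pi z|\ge c|v(\theta')|$ near $\theta$, for some $c>0$. For $g\in E\cap O^\perp$, Taylor's formula gives $\langle g,z\rangle=\langle g,\Pi z\rangle=o(|v(\theta')|^2)$. Hence, with $f=\Phi(\theta)+g$,
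$$\|\Phi(\theta')-f\|^2-\|g\|^2=\|z\|^2-2\langle g,z\rangle\ge(c^2-o(1))|v(\theta')|^2\ge0$$
near $\theta$. ∎

**Proof of Proposition 3.2.** Suppose $|\Phi|<1/2$ somewhere. By continuity, this also holds at some $\theta$ from Lemma 3.1 with $E=\mathbb R^m$. Since $m>Q(N)$, there is $g\perp O$ with $|g|=1/2$. Then $f=\Phi(\theta)+g$ lies in the unit ball, and $\theta$ is a local minimizer of $F=L_f\circ\Phi$ with error $1/2$.

In the notation of the previous proof, $F=\phi\circ v$ near $\theta$, where $\phi$ has a nondegenerate minimum at $0$ and $v$ is a submersion. So, on a small closed ball around $\theta$, the Hessian of $F$ is bounded and
$$0\le F-F(\theta)\le C|\nabla F|^2.$$
Put $a_t=F(\theta_t)-F(\theta)$. For small $\eta$, a step from the concentric ball of half the radius stays in the larger ball and satisfies $a_t-a_{t+1}\ge\frac\eta2|\nabla F(\theta_t)|^2$. It follows that
$$|\theta_{t+1}-\theta_t|\le4\sqrt C\,\big(\sqrt{a_t}-\sqrt{a_{t+1}}\big).$$
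By induction, an orbit that starts close enough to $\theta$ has length at most $4\sqrt{Ca_0}$ and never leaves the smaller ball. There, $F\ge F(\theta)$. ∎

### A.2 The periodic model

**Proof of Lemma 3.4.** Let $r=g/|g|$. Stationarity gives $d\Phi_r(\theta)=0$, so there is $\xi$ as in Definition 3.3. In particular, $\nabla^2\Phi_r(\xi,\xi)<0$. If $|g|>K\delta$, then
$$\nabla^2(L\circ\Phi)(\xi,\xi)\le|g|\,\nabla^2\Phi_r(\xi,\xi)+K|D\Phi\,\xi|^2\le K\big(\delta\,\nabla^2\Phi_r(\xi,\xi)+|D\Phi\,\xi|^2\big)<0,$$
a contradiction. ∎

**Proof of Lemma 3.5.** We use the genericity method of [14, 15]. Step 2 is the duality argument behind the Runge property of Lax and Malgrange. We identify one-forms with vector fields.

*Step 1: harmonic representatives.* Let $A$ be a smooth field of symmetric positive definite endomorphisms of $TM$. For $r\in\mathbb R^k$, put $\omega_r=\sum r_i\omega_i$. Let $\alpha_r^A=\omega_r+du$ be the unique form in the class of $\omega_r$ with
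$$\operatorname{div}(A\alpha_r^A)=0.\tag{2}$$
It is linear in $r$. For each $l$, the operator $\operatorname{div}(A\nabla\,\cdot)$ is an isomorphism between the mean-zero subspaces of $C^{l+2,1/2}$ and $C^{l,1/2}$. So, along any finite-dimensional affine family $A_t$, the form $\alpha_r^{A_t}(x)$ is jointly smooth in $(t,x,r)$.

For a closed form $\alpha$, let $J\alpha(x)$ be the pair consisting of $\alpha(x)$ and the trace-free part of $\nabla\alpha(x)$. It lies in a vector bundle $\mathcal E$ of rank
$$e=n+\frac{n(n+1)}2-1.$$
It suffices to find $A$ such that $J\alpha_r^A(x)\ne0$ for all $(x,r)\in M\times S^{k-1}$. Indeed, at a zero $x$ of $\alpha_r^A$, the symmetric matrix $S=\nabla\alpha_r^A(x)$ is then nonzero. Equation (2) gives $\operatorname{tr}(A(x)S)=0$, so $S$ is not positive semidefinite.

*Step 2: varying $A$ moves $J\alpha$ in every direction.* Fix $(x,r)$ and put $\alpha=\alpha_r^I$. Its cohomology class is nonzero. Hence $\alpha$ has no zeros on some open ball $V$ whose closure misses $x$. Given a smooth vector field $X$ compactly supported in $V$, put
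$$B=\frac{X\otimes\alpha+\alpha\otimes X}{|\alpha|^2}-\langle X,\alpha\rangle\frac{\alpha\otimes\alpha}{|\alpha|^4}.$$
Then $B$ is symmetric and $B\alpha=X$. Differentiating (2), the derivative of $\alpha_r^{I+tB}$ at $t=0$ is $dw_X$, where
$$\Delta w_X=-\operatorname{div}X.$$

We claim that $X\mapsto J(dw_X)(x)$ is onto $\mathcal E_x$. If not, there is a nonzero pair $(b,C)$, with $C$ symmetric and trace-free, such that the distribution
$$\lambda(\varphi)=\langle b,d\varphi(x)\rangle+\langle C,\nabla^2\varphi(x)\rangle$$
vanishes on every $w_X$. Since $\lambda(1)=0$, there is a distribution $G$ with $\Delta G=\lambda$. Away from $x$ it is harmonic, and therefore real-analytic. For every $X$,
$$0=\lambda(w_X)=G(\Delta w_X)=\int_V\langle\nabla G,X\rangle.$$
So $G$ is constant on $V$, and hence on the connected set $M\setminus\{x\}$.

Subtract this constant. Then $G$ is nonzero and supported at $x$, so it is a finite combination of derivatives of the point mass at $x$. Let $l$ be its order. The leading symbol of $\Delta G$ is that of $G$ multiplied by $|\xi|^2$, so $\Delta G$ has order exactly $l+2$. Since $\lambda$ has order at most two, $l=0$. Thus $\lambda(\varphi)=c\,\Delta\varphi(x)$ with $c\ne0$. This forces $C=cI$, which is not trace-free. The claim follows.

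*Step 3: counting dimensions.* Surjectivity is an open condition, and $M\times S^{k-1}$ is compact. Hence there are finitely many fields $B_1,\dots,B_q$ and a ball $T\subset\mathbb R^q$ around $0$ such that $A_t=I+\sum t_jB_j$ is positive definite on $T$ and the $t$-derivative of
$$(t,x,r)\longmapsto J\alpha_r^{A_t}(x)$$
is onto $\mathcal E_x$ throughout $T\times M\times S^{k-1}$. The zero set of this section is empty or a manifold of dimension
$$q+n+(k-1)-e=q+k-\frac{n(n+1)}2\le q-1.$$
Its projection to $T$ has measure zero. Any $t$ outside the projection gives the required $A$. ∎

**Proof of Proposition 3.6.** We give the construction for any $n\ge2$ and $1\le k\le Q(n-1)$, since we use it again below. The proposition is the case $n=N$, $k=m$.

Let $\Sigma$ be a closed oriented hyperbolic surface of genus at least $\max(k,2)$. Give $M=\Sigma\times\mathbb T^{n-2}$ the product metric. Its universal cover is diffeomorphic to $\mathbb R^n$.

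Choose a surjective homomorphism $\chi:\pi_1(\Sigma)\to\mathbb Z^k$, and extend it trivially to the torus factor. By de Rham's theorem, its components are the periods of closed forms $\omega_1,\dots,\omega_k$ with independent classes. Let $\alpha_1,\dots,\alpha_k$ be given by Lemma 3.5. On the universal cover they are the differentials of the components of a smooth map $\Psi$ into $\mathbb R^k$. For each deck transformation $a$,
$$\Psi(ax)=\Psi(x)+\chi(a).$$
The image of $\Psi$ is a compact set plus $\mathbb Z^k$, so it is closed.

The set $\{(x,r)\in M\times S^{k-1}:\alpha_r(x)=0\}$ is compact. On it, the least eigenvalue of $\nabla\alpha_r(x)$ is therefore at most some $-c<0$. Also $|D\Psi\,\xi|\le C|\xi|$ in the lifted metric.

Put $\Phi=\tau\Psi$ with $0<\tau<c\delta/C^2$. At a critical point of $\Phi_r$, a unit eigenvector $\xi$ for the least eigenvalue satisfies
$$\delta\,\nabla^2\Phi_r(\xi,\xi)+|D\Phi\,\xi|^2\le-\delta\tau c+\tau^2C^2<0.$$
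Thus $\Phi$ is $\delta$-curved everywhere, and Lemma 3.4 gives (1). A coercive loss attains its minimum on the closed image of $\Phi$. ∎

### A.3 The proper model

**Proof of Proposition 3.8.** We construct a proper map with two properties:

- **(a)** If $|\Phi(\theta)|\le R$, then $\Phi$ is $\delta$-curved at $(\theta,r)$ for every unit $r$.
- **(b)** If $|\Phi(\theta)|\ge R$ and $\Phi_r(\theta)\ge\gamma|\Phi(\theta)|$, then $\Phi$ is $\gamma|\Phi(\theta)|$-curved at $(\theta,r)$.

These suffice. Under Assumption 3.7, $L$ is coercive and has a minimizer in the ball of radius $R$. So, for $|y|\ge R$,
$$2\gamma K|y|\le|\nabla L(y)|\le2K|y|,\qquad\Big\langle\frac{\nabla L(y)}{|\nabla L(y)|},y\Big\rangle\ge\gamma|y|.$$
By (b) and Lemma 3.4, no second-order stationary point has $|\Phi(\theta)|\ge R$. Then (a) gives (1).

*Step 1: a curved core inside $\mathbb R^N$.* Put $n=N-1$ and $k=m-1$, so that $k\le Q(n-1)$. Let $\varepsilon=\min(\delta,\gamma^4/12)$.

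The map $\Psi$ above descends to a proper map on $\widehat\Sigma\times\mathbb T^{n-2}$, where $\widehat\Sigma$ is the $\mathbb Z^k$-cover defined by $\chi$. On the $N$-manifold $\widehat\Sigma\times\mathbb T^{n-2}\times\mathbb R$, define
$$Y(x,s)=(\tau\Psi(x),s)\in\mathbb R^m.$$
This map is proper. A critical point of $Y_r$ requires $r_m=0$, so for small $\tau$ the map is $\varepsilon$-curved everywhere.

Put $h_0=\log(2R)$. Choose a regular value $h_1\ge h_0+1$ of $\log|Y|$ for which the compact domain $D=\{|Y|\le e^{h_1}\}$ is nonempty.

A neighborhood of $D$ embeds as an open subset of $\mathbb R^N$. To see this, note that any relatively compact subset of $\widehat\Sigma$ injects into the closed oriented surface $\Sigma'=\widehat\Sigma/(q\mathbb Z)^k$ when $q$ is large. Embed $\Sigma'$ in $\mathbb R^3$. Placing a closed hypersurface in an open half-space and revolving it embeds its product with a circle as a hypersurface, one dimension higher. Hence $\Sigma'\times\mathbb T^{n-2}$ is an oriented hypersurface of $\mathbb R^N$. Its tubular neighborhood is diffeomorphic to $\Sigma'\times\mathbb T^{n-2}\times\mathbb R$.

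From now on, $D\subset\mathbb R^N$ and $\Omega=\mathbb R^N\setminus\operatorname{int}D$.

*Step 2: extending $Y$.* Extend $Y$ smoothly from a neighborhood of $D$ to $\mathbb R^N$, making it a nonzero constant near infinity. Its zeros in $\Omega$ form a compact set disjoint from $D$. Let $\beta$ be a compactly supported cutoff that equals $1$ near these zeros and vanishes near $D$.

Since $m>N$, the image of $Y$ has measure zero. For a small vector $z$ outside this image, $Y-\beta z$ has no zeros in $\Omega$. Multiply it by a suitable positive smooth function, equal to $1$ near $D$ and constant near infinity. This gives an extension, still called $Y$, that is constant near infinity and has $|Y|>R$ on $\Omega$.

*Step 3: extending $\log|Y|$.* We find a smooth function $h\ge h_1$ on $\Omega$ that equals $\log|Y|$ near $\partial D$, equals $|\theta|$ plus a constant near infinity, and has no second-order stationary point.

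Take an open ball $B\supset D$ centered at $0$, with radius $R_B$. For large $T$, solve
$$\Delta u=-1\ \text{ in }B\setminus D,\qquad u=h_1\ \text{ on }\partial D,\qquad u=T\ \text{ on }\partial B.$$
The minimum principle gives $u>h_1$ inside. By Hopf's lemma, $u$ has positive derivative along the normal pointing out of $D$.

As $T$ increases, $u$ increases by a multiple of the harmonic function with values $0$ on $\partial D$ and $1$ on $\partial B$. That function has positive radial derivative on $\partial B$, again by Hopf's lemma. So $u$ does too when $T$ is large. Since $\Delta u<0$, the function $u$ has no second-order stationary point.

It remains to glue $u$ to $\log|Y|$ at $\partial D$, and to $T+|\theta|-R_B$ at $\partial B$. In either collar, let $t\ge0$ be the distance to the boundary. The two functions agree at $t=0$, so they differ by at most $Ct$. On a thin collar, their $t$-derivatives have the same sign and absolute value at least some $c>0$.

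Interpolate between them with a cutoff $\kappa(t)$ that equals $0$ near the boundary, equals $1$ near the other end of the collar, and satisfies $|t\kappa'(t)|\le c/(2C)$. Such a cutoff exists because $\int_0 dt/t$ diverges. The interpolant has nonzero $t$-derivative, so it has no critical points. This defines $h$. On $D\setminus\{Y=0\}$, put $h=\log|Y|$.

*Step 4: the model.* Let $\Lambda$ be large; it is fixed in Step 6. Choose a smooth nonincreasing function $\zeta$ with
$$\zeta=1\text{ on }(-\infty,h_0],\qquad\zeta=\frac1{1+\Lambda}\text{ on }[h_0+1,\infty),\qquad|\zeta'|\le2.$$
Define $\psi$ by $\psi(h_0)=0$ and $\psi'=1/\zeta-1$. Then
$$\psi'\ge0,\qquad0\le\psi''\le2(1+\psi')^2.\tag{3}$$
Put $\Phi=e^{\psi(h)}Y$, with $\Phi=Y$ on the part of $D$ where $|Y|\le2R$. This map is smooth and proper.

On the part of $D$ where $|Y|<2R$, it is $\varepsilon$-curved, so (a) and (b) hold there. Everywhere else $|\Phi|>R$, and only (b) needs checking.

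Fix such a point and a unit vector $r$ with $Y_r\ge\gamma|Y|$ and $d\Phi_r=0$. Put
$$P=\log\Phi_r=\psi(h)+\log Y_r.$$
For a tangent vector $\xi$, write $w=DY\xi$ and $a=|w|/|Y|$. Since $dP=0$,
$$\nabla^2\Phi_r=\Phi_r\nabla^2P,\qquad|D\Phi\,\xi|=e^{\psi(h)}\Big|w-Y\frac{\langle r,w\rangle}{Y_r}\Big|\le\frac2\gamma|\Phi|\,a.$$
Therefore (b) follows if some $\xi$ satisfies
$$\nabla^2P(\xi,\xi)<-4\gamma^{-4}a^2.\tag{4}$$

*Step 5: points of $D$.* Here $P=p(Y)$, where
$$p(y)=\psi(\log|y|)+\log\langle r,y\rangle.$$
We evaluate at $y=Y$. From $\langle\nabla p,y\rangle=1+\psi'$ we get $|\nabla p|\ge(1+\psi')/|y|$. Let $\nu=\nabla p/|\nabla p|$. Then $dY_\nu=0$, so some $\xi$ has
$$\nabla^2Y_\nu(\xi,\xi)<-|w|^2/\varepsilon.$$

Put $b=|\langle y,w\rangle|/|y|^2\le a$. The identity $\langle\nabla p,w\rangle=0$ gives $\psi'b\le a/\gamma$, and hence $(1+\psi')b\le2a/\gamma$. The function $\log\langle r,y\rangle$ is concave, so (3) gives
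$$\nabla^2p(w,w)\le\psi''b^2+\psi'a^2\le(8\gamma^{-2}+\psi')a^2.$$
Using $|y|\ge1$ and $\varepsilon\le\gamma^4/12$,
$$\nabla^2P(\xi,\xi)=|\nabla p|\,\nabla^2Y_\nu(\xi,\xi)+\nabla^2p(w,w)<\Big(-\frac{1+\psi'}\varepsilon+\psi'+\frac8{\gamma^2}\Big)a^2\le-\frac4{\gamma^4}a^2.$$
This proves (4) for every $\Lambda$.

*Step 6: points of $\Omega$.* Here $P=\Lambda h+\log Y_r$ up to a constant. Outside a large ball, $Y$ is constant and $\nabla h\ne0$, so $P$ has no critical points.

On the remaining compact part of $\Omega$, Step 3 gives $c>0$ such that, at every point,
$$|\nabla h|\ge c\quad\text{or}\quad\lambda_{\min}(\nabla^2h)\le-c.$$
Where $Y_r\ge\gamma|Y|$, the first two derivatives of $\log Y_r$ and the ratio $|DY|/|Y|$ are bounded by a constant $C$ that does not depend on $r$ or $\Lambda$.

For large $\Lambda$, a critical point of $P$ has $|\nabla h|\le C/\Lambda<c$. So some unit $\xi$ satisfies $\nabla^2P(\xi,\xi)\le-\Lambda c+C$. Taking $\Lambda$ large enough gives (4).

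*Step 7: analyticity.* The set of 2-jets that violate (a) or (b) is closed, because a violation is a closed condition on the jet and $r$, and $r$ ranges over a compact sphere. The distance from the 2-jet of $\Phi$ to this set is thus a positive continuous function of $\theta$.

Whitney's theorem [16] states that a smooth map on $\mathbb R^N$ can be approximated by a real-analytic map, together with its first two derivatives, within any positive continuous tolerance. Take a tolerance smaller than this distance and smaller than $1$. The approximation is proper and satisfies (a) and (b). ∎

**Proof of Theorem 3.9.** Item (1) is Proposition 3.2. Item (2) is Proposition 3.6, since $\nabla L_f(y)=y-f$.

For (3), let $N=N_0+2$. Then $N<m$ because $m\ge6$, and $N(N-1)/2=Q(N_0)+1\ge m$. Take $\Phi$ from Proposition 3.8 with $R=2$ and $\gamma=1/4$. The function $F=L_f\circ\Phi$ is analytic and coercive.

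Let $S\supset U$ be a compact sublevel set of $F$. Let $H>0$ bound the norm of the Hessian of $F$ on a ball containing the closed unit neighborhood of $S$. Suppose $\eta H<1$ and $\eta\max_S|\nabla F|\le1$. Then the iterates stay in $S$ and satisfy
$$F(\theta_{t+1})\le F(\theta_t)-\frac\eta2|\nabla F(\theta_t)|^2.$$
For an analytic function, a bounded gradient descent sequence with this property converges to a critical point [17].

We exclude strict saddles as in [18, 19]. The map $\theta\mapsto\theta-\eta\nabla F(\theta)$ is a local diffeomorphism near $S$. Consider a critical point with a negative Hessian eigenvalue. By the center-stable manifold theorem, it has a neighborhood in which the points whose orbits never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover all these critical points, and preimages of null sets under local diffeomorphisms are null.

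So for almost every start in $U$, the limit is second-order stationary. By (1), its error is at most $\delta$. ∎

### A.4 Widths

**Proof of Theorem 4.1.** Let $A$ be an affine subspace of dimension $Q(N)$, and let $\delta>0$. Proposition 3.6 gives an $(N+1)$-parameter model with values in $A$. For every $f$, its loss attains its minimum, and every local minimizer has output within $\delta$ of the projection of $f$ onto $A$. The error is therefore at most
$$\operatorname{dist}(f,A)+\delta\le\operatorname{dist}(f,\mathcal F)+\sup_{v\in\mathcal F}\operatorname{dist}(v,A)+\delta.$$
This proves the first inequality.

For the second, let $\Phi$ be a $(1,\delta)$-reliable $N$-parameter model. Let $\Pi$ project onto $E=\operatorname{span}(e_1,\dots,e_l)$. Take $\theta$ and $O$ from Lemma 3.1, and put $y=\Phi(\theta)$. For a unit vector $g\in E\cap O^\perp$, any $t>0$ and any $v\in\mathcal F$, reliability at the target $y+tg$ gives
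$$t\le\|y+tg-v\|+\delta.$$
Letting $t\to\infty$ gives $\langle g,v-y\rangle\le\delta$. Hence $\Pi v$ is within $\delta$ of the affine space $\Pi y+O$, and
$$d_{Q(N)}(\mathcal F)\le\delta+\sup_{v\in\mathcal F}\|v-\Pi v\|.$$
By compactness, the last term tends to $0$ as $l\to\infty$. ∎

**Proof of Theorem 4.2.** We use two standard facts. The first is Stechkin's inequality [13]: keeping the $k$ largest entries of a vector $z$ leaves an $\ell^2$ error of at most $\|z\|_{\ell^p}(k+1)^{-\rho}$. The second is the averaging argument used in [20]. For a subspace $O$ with projection $P_O$, we have $\sum_i\|P_Oe_i\|^2=\dim O$. So some basis vector $e$ on level $j$ satisfies
$$\|P_Oe\|^2\le4^{-j}\dim O.\tag{5}$$

*(1)* Keeping levels up to $J$ uses $O(4^J)$ dimensions and has error $O(4^{-J\sigma})$. For the lower bound, the symmetry of $\mathcal F$ lets us replace an affine space by its direction space $O$. Apply (5) on the first level with $4^j\ge4N$, and use $4^{-j\sigma}e\in\mathcal F$.

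*(2)* The rate for $b_N$ follows from (1) and Theorem 4.1. Now let $\Phi$ be $(C,\delta)$-reliable, where we may assume $\delta>0$. Let $E$ be the span of the first level with $4^j\ge16C^2Q(N)$. Then $4^j\le128C^2N^2$.

The target $0$ has a minimizer of error at most $\delta$. By continuity, we can choose $\theta$ in Lemma 3.1 with $\|\Phi(\theta)\|\le2\delta$. By (5), some $v=4^{-j\sigma}e\in\mathcal F$ satisfies $\|P_Ov\|\le\|v\|/(4C)$.

Put $f=\Phi(\theta)+v-P_Ov$. Then $\theta$ is a local minimizer with error at least $\frac34\|v\|$, while
$$\operatorname{dist}(f,\mathcal F)\le2\delta+\frac{\|v\|}{4C}.$$
Reliability gives $\frac12\|v\|\le(2C+1)\delta\le3C\delta$, which is the stated bound.

*(3)* Each iterate is the projection of $f$ onto its $N$ largest coefficients. Its error is thus at most $\operatorname{dist}(f,\mathcal F)$ plus the worst $N$-term error over $\mathcal F$.

To bound the latter, fix $0<\beta<\sigma/\rho$. Keep all levels up to $J$, and keep the $\lfloor4^{J-\beta(j-J)}\rfloor$ largest entries on each level $j>J$. This uses $O(4^J)$ terms. The error on level $j>J$ is at most
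$$4^{-J(\sigma+\rho)}\,4^{-(j-J)(\sigma-\beta\rho)},$$
and these errors sum to $O(4^{-J(\sigma+\rho)})$.

*(4)* Fix $2\sigma/\rho<\beta<1$. Arrange each level $j\le J$ as a $2^j\times2^j$ matrix, and represent it as $U_jV_j^\top$ with $k_j=\lceil2^{\beta(J-j)}\rceil$ columns. Set the higher levels to zero. This uses $O(2^J)$ parameters.

A matrix with $k_j$ nonzero entries has rank at most $k_j$. So each $v\in\mathcal F$ is approximated on level $j\le J$ with error at most
$$4^{-j\sigma}k_j^{-\rho}\le4^{-J\sigma}\,2^{-(J-j)(\beta\rho-2\sigma)}.$$
The total error, including the omitted levels, is $O(4^{-J\sigma})=O(N^{-2\sigma})$.

The loss separates over levels, and a truncated singular value decomposition attains each minimum. It remains to show that every local minimizer of $\|A-UV^\top\|_F^2$ is global. This goes back to [21]; we include a proof that covers all matrices $A$.

Put $Z=A-UV^\top$, and assume $Z\ne0$. Stationarity gives $ZV=0$ and $Z^\top U=0$. Let $(a,b)$ be a top singular pair of $Z$. The second-order condition in the direction $(ax^\top,by^\top)$ reads
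$$|Vx|^2+|Uy|^2\ge2\|Z\|_{\rm op}\langle x,y\rangle\qquad\text{for all }x,y.$$
If $Vx=0$ for some $x\neq0$, this fails for $y$ a small positive multiple of $x$. The same applies to $U$. So both factors have full column rank.

Let $s$ be the least nonzero singular value of $UV^\top$, with left and right singular vectors $a'$ and $b'$. Taking $x=U^\top a'$ and $y=V^\top b'$ gives $s\ge\|Z\|_{\rm op}$. The matrices $UV^\top$ and $Z$ have orthogonal row spaces and orthogonal column spaces. Hence $UV^\top$ is a truncated singular value decomposition of $A$, and it is a global minimizer. ∎
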